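\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\title{Approximately EFX and Pareto Optimal Allocations\\ for Indivisible Chores with Bounded-Precision Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether $m$ indivisible chores can be divided among $n$ symmetric agents with positive additive costs so that the allocation is Pareto optimal (PO) and approximately {\em envy-free up to any item} (EFX).
Say that an instance has {\em resolution} $k$ if no agent has more than $k$ distinct chore costs in any interval $[x,2x)$.
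We prove that every such instance has an allocation that is exactly PO and $(7.5k+5)$-EFX.
The factor does not depend on $n$, on $m$, or on the range of the costs.
It is therefore constant whenever costs have a fixed number of significant digits, or each agent uses a fixed number of cost values.
For arbitrary positive additive costs and every $\epsilon\in(0,2]$, we prove that there is a $(2+2/\epsilon)$-EFX allocation that becomes exactly PO once the costs of fewer than $n$ chores are multiplied by $1+\epsilon$.
Both are existence results.
They follow from a fixed-point theorem for an auction in which the set of bidders is determined together with the prices.
Whether a constant factor is compatible with exact PO at unbounded resolution remains open.
\end{abstract}

\section{Introduction}

An allocation of chores should be fair, and it should not waste effort.
For indivisible chores, fairness is usually required only after one chore is removed from an agent's bundle.
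{\em Envy-freeness up to one item} (EF1) lets us remove her most costly chore, so she may be given one enormous task on top of a normal workload.
{\em Envy-freeness up to any item} (EFX) \cite{CKMPSW} and the weaker {\em proportionality up to any item} (PROPX) exclude this, because they must hold whichever chore is removed.
The absence of waste is captured by {\em Pareto optimality} (PO).

Li, Li and Wu \cite{LLW} argued for the ``up to any item'' approach to chores.
They proved that PROPX allocations always exist, and that EFX allocations exist when all agents rank the chores in the same order.
They closed by asking how well EFX can be approximated in general, and whether PROPX can be combined with PO.
Much has been learned about both questions.
Exact EFX allocations need not exist \cite{HT}, but $2$-EFX allocations do \cite{GM}.
EF1 is always compatible with PO \cite{Mahara}, while weighted PROPX is not \cite{AL}.

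The two questions have a common strengthening: {\em is a constant approximation of EFX compatible with PO?}
The known constant-factor constructions \cite{GMQ,GM} start from an efficient market allocation and then exchange bundles to remove envy, and efficiency is lost in these exchanges.
Market prices alone cannot do the job.
They certify {\em fractional} Pareto optimality, which is incompatible with every finite approximation of EFX (Lemma~\ref{lem:fpo}).
To our knowledge, positive answers were confined to narrow classes, such as two cost values \cite{GMQ} or two types of chores \cite{TwoTypes}.

We give a positive answer for all instances whose costs are stated with bounded precision.
Every instance can be approximated arbitrarily well by such instances.

\subsection{Main Results}

Throughout, agents are symmetric, and costs are additive and strictly positive.
An instance has {\em resolution} $k$ if, for each agent and each $x>0$, at most $k$ distinct values in $[x,2x)$ occur among her chore costs.
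Different agents may use unrelated values, any number of chores may share a value, and the values may span any number of orders of magnitude.
Our main result is proved in Theorem~\ref{thm:main} and Corollary~\ref{cor:main}.

\medskip
\noindent
{\bf Result 1} (Exact Efficiency){\bf .}
{\em Every instance of resolution $k$ has an allocation that is PO and $(7.5k+5)$-EFX.
If any two distinct costs of the same agent differ by a factor of at least $1+\epsilon$, where $0<\epsilon\le1$, then there is an allocation that is PO and $(4+2/\epsilon)$-EFX.}

\medskip

For example, the factor is $6$ when all costs are powers of two, and $22$ when costs have one significant decimal digit.
It is $O(k)$ when each agent uses $k$ cost values, and in particular when there are $k$ types of chores.
Some approximation is unavoidable here: EFX allocations can fail to exist with three values, and EFX can conflict with PO with two \cite{HT}.

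Without any assumption on precision, a constant factor is compatible with an arbitrarily small loss of efficiency.
This is Theorem~\ref{thm:general}.

\medskip
\noindent
{\bf Result 2} (Arbitrary Costs){\bf .}
{\em For every instance and every $\epsilon\in(0,2]$, there is a $(2+2/\epsilon)$-EFX allocation that is PO after the costs of some set of fewer than $n$ chores are multiplied by $1+\epsilon$.}

\medskip

This implies the usual form of approximate PO, namely that no allocation improves every agent by a factor of more than $1+\epsilon$.
It also says considerably more.
The usual form is satisfied as soon as a single agent cannot be improved, however wastefully the others are treated.

\paragraph{Techniques.}
If one chore is far more costly than a typical bundle, approximate EFX forces its holder to take nothing else.
She must then leave the market for the remaining chores.
Her departure changes the prices, and with them the set of chores that count as too costly.
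We resolve this circularity with an auction that has a reserve price.
Chores above the reserve are withdrawn, and one agent retires for each of them.
Agents retire in a fixed order, so at a fixed point at most one agent is partly retired.
Either her bundle is costly to all the others and she can stay, or it is cheap to one of them and she can leave with little effect.

Efficiency fails if a remaining bidder can trade her bundle for a withdrawn chore.
To control such trades we add to the bids a steep surcharge that is constant on each cluster of an agent's costs.
It separates the most expensive chores from the rest of the market, and these chores are then assigned by a matching.

\subsection{Other Related Works}

Zhou and Wu \cite{ZW} proved that $O(n^2)$-EFX allocations of additive chores exist.
Garg, Murhekar and Qin \cite{GMQ} reduced the factor to $4$, and Garg and Murhekar \cite{GM} to $2$.
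The idea of isolating expensive chores in singleton bundles comes from the latter two papers.
With PO, \cite{GMQ} obtains $3$-EFX for bi-valued costs, and \cite{TwoTypes} obtains exact EFX for two types of chores.
On those two classes their factors are better than ours.
For goods, the compatibility of approximate EFX with PO is studied in \cite{MRT}.

Mahara \cite{Mahara} proved that EF1 and fractionally PO allocations of chores exist.
From that work we borrow the plan of applying a fixed-point theorem to the agents' weights, with a perturbation that keeps ties sparse.
Our additions are the reserve price, the retiring agents and the nonlinear bids.
Shah \cite{Shah} showed that computing Mahara's allocations is PPAD-complete, and gave polynomial-time trade-offs between approximate EF1 and approximate efficiency.
Instances whose values are powers of $1+\epsilon$ are a standard intermediate step for goods \cite{BKV}.
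The compatibility of PROPX with efficiency is examined in \cite{ALMWZ,AL}.
Our Lemma~\ref{lem:matching} extends a cycle argument of Aziz and Li \cite[Proposition~3.1]{AL}.

\section{Model and Solution Concepts}

Let $N=\{1,\ldots,n\}$ be the set of agents and $M$ a set of $m$ chores.
Agent $i$ has a cost $c_i(e)>0$ for each chore $e$.
Every function on chores is extended to sets by summation, so that $c_i(S)=\sum_{e\in S}c_i(e)$.
An allocation $\bX=(X_1,\ldots,X_n)$ is a partition of $M$ into possibly empty bundles.

\begin{definition}[Approximate EFX]
For $\alpha\ge1$, an allocation $\bX$ is $\alpha$-EFX if $c_i(X_i\setminus\{e\})\le\alpha\cdot c_i(X_j)$ for all $i,j\in N$ and all $e\in X_i$.
\end{definition}

An agent with at most one chore always meets this condition.
Summing over $j$ shows that an $\alpha$-EFX allocation is also $\alpha$-PROPX in the sense of \cite{LLW}.

\begin{definition}[PO and fPO]
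An allocation $\bY$ is weakly better than $\bX$ if $c_i(Y_i)\le c_i(X_i)$ for all $i\in N$.
The allocation $\bX$ is Pareto optimal (PO) if every weakly better allocation gives each agent the same cost as $\bX$.
It is fractionally Pareto optimal (fPO) if this remains true when $\bY$ may split chores.
\end{definition}

We prove Result 1 under the following condition, which covers both of its cases.

\begin{definition}[Clustered Costs]
An instance is $(\epsilon,\rho)$-clustered if, for each agent $i$, the chores can be partitioned into linearly ordered {\em classes} such that $c_i(f)\le\rho\cdot c_i(e)$ when $e$ and $f$ are in the same class, and $c_i(f)\ge(1+\epsilon)\cdot c_i(e)$ when $f$ is in a higher class than $e$.
\end{definition}

\section{Warm-up: Almost Pareto Optimal Allocations}

\subsection{What Cannot Be Guaranteed}

We first check that Result 1 cannot be strengthened to fPO, and that it needs positive costs.
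The corresponding obstacles for exact PROPX were observed in \cite{ALMWZ}.

\begin{lemma}\label{lem:fpo}
For every $\alpha\ge1$, there is an instance of resolution $1$ with no $\alpha$-EFX and fPO allocation.
If zero costs are allowed, the same holds with PO in place of fPO.
\end{lemma}

\begin{proof}
Take two agents and three chores $g_0,g_1,g_2$.
Let $c_i(g_0)=4\alpha$, $c_i(g_i)=1$ and $c_i(g_{3-i})=2$.
By symmetry, suppose that agent $1$ holds $g_0$.
If she has a second chore, then the other bundle costs her at most $2$, which violates $\alpha$-EFX.
So agent $2$ holds $g_1$ and $g_2$.
Both agents gain if agent $1$ takes $g_1$ and passes on a fraction of $g_0$ of cost $3/2$.
If instead $c_i(g_i)=0$, the same allocation is forced, and moving $g_1$ alone is a Pareto improvement.
\end{proof}

\subsection{Two Tools}

A {\em bid function} is a continuous, nondecreasing and unbounded function $b:[0,\infty)\to[0,\infty)$ with $b(0)=0$ that consists of finitely many linear pieces.
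It gives an agent's bid on a chore as a function of her weight.
The next lemma is our main tool, and we prove it in Section~\ref{sec:auction}.

\begin{lemma}[Auction Lemma]\label{lem:auction}
Let $m\ge n$ and $\Lambda\ge1$, and let $b_{ie}$ be a bid function for each $i\in N$ and $e\in M$.
There exist a nonempty set $A=\{1,\ldots,a\}\subseteq N$, weights $w_1,\ldots,w_a>0$, and a partition $(H,Z_1,\ldots,Z_a)$ of $M$ with $|H|=n-a$, such that the bids $b_i(e)=b_{ie}(w_i)$ and the prices $p(e)=\min_{i\in A}b_i(e)$ satisfy the following.
\begin{itemize}
\item[(A1)] $b_i(e)=p(e)$ for all $i\in A$ and $e\in Z_i$.
\item[(A2)] $p(e)\ge\Lambda$ for $e\in H$, and $p(e)\le\Lambda$ for $e\notin H$.
\item[(A3)] Each $Z_i$ contains a chore $e_i$ with $p(Z_i\setminus\{e_i\})\le2$.
\item[(A4)] $b_i(Z_j)\ge1$ for all distinct $i,j\in A$.
\end{itemize}
\end{lemma}

We call $\Lambda$ the {\em reserve price} and the agents of $D=N\setminus A$ {\em retired}.
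Each retired agent will receive one chore.
The prices say nothing about the costs of these agents, so we need a separate efficiency argument for them.

Let $T$ and $D$ be disjoint sets of agents, and let $S$ be a set of $|T|+|D|$ chores.
Suppose that each $i\in T$ has a set $C_i$ of permitted chores.
A bijection $\mu:T\cup D\to S$ is {\em admissible} if $\mu(i)\in C_i$ for all $i\in T$.

\begin{lemma}\label{lem:matching}
Let $\mu$ minimize $\sum_{i\in D}c_i(\mu(i))$ among admissible bijections.
Let $\bY$ be an allocation that gives all of $S$ to agents in $T\cup D$.
Suppose that each $i\in T$ receives at most one chore of $S$, and only a permitted one, and that $c_i(Y_i)\le c_i(\mu(i))$ for all $i\in D$.
Then every agent of $T\cup D$ receives exactly one chore of $S$.
Moreover, $|Y_i|=1$ and $c_i(Y_i)=c_i(\mu(i))$ for all $i\in D$.
\end{lemma}

\begin{proof}
On $T\cup D$, draw an arc from $j$ to the agent who holds $\mu(j)$ in $\bY$, allowing loops.
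Every vertex has out-degree one, and the in-degree of $i$ is $|Y_i\cap S|$.
Passing the chores along a cycle gives an admissible bijection in which each agent $i$ on the cycle gets a chore of $Y_i$.
No agent of $D$ becomes worse off.
Since costs are positive, an agent $i\in D$ on the cycle with $|Y_i|\ge2$ would become strictly better off, contrary to the choice of $\mu$.

Hence every vertex on a cycle has in-degree one.
A path from a vertex outside the cycles would enter a cycle at a vertex of in-degree at least two, so all vertices lie on cycles.
Thus $\bY$ induces an admissible bijection, and $|Y_i|=1$ for $i\in D$.
The minimality of $\mu$ then gives $c_i(Y_i)=c_i(\mu(i))$ for all $i\in D$.
\end{proof}

If $m\le n$, choose any set $D$ of $m$ agents and match the chores to them at minimum total cost.
This allocation is EFX.
A weakly better allocation must leave the other agents empty, so Lemma~\ref{lem:matching} with $T=\emptyset$ shows that it is PO.
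In the proofs of Theorems~\ref{thm:general} and~\ref{thm:main} we therefore assume $m>n$.

\subsection{Arbitrary Costs}

Linear bids are enough for Result 2.

\begin{theorem}\label{thm:general}
For every instance with positive additive costs and every $\epsilon\in(0,2]$, there are a $(2+2/\epsilon)$-EFX allocation $\bX$ and a set $H$ of fewer than $n$ chores such that $\bX$ is PO for the costs
\[
c_i'(e)=\begin{cases}(1+\epsilon)\cdot c_i(e)&\text{if }e\in H,\\ c_i(e)&\text{otherwise.}\end{cases}
\]
\end{theorem}

\begin{proof}
Fix $\Lambda>2/\epsilon\ge1$ and apply Lemma~\ref{lem:auction} with $b_{ie}(w)=w\cdot c_i(e)$.
Give $Z_i$ to each $i\in A$, and match $H$ to the retired agents at minimum total cost.
By (A1)--(A3), every $i\in A$ has $w_ic_i(X_i)\le\Lambda+2$.
By (A2) and (A4), she has $w_ic_i(X_j)\ge1$ for all $j\ne i$.
Retired agents hold one chore each, so $\bX$ is $(\Lambda+2)$-EFX.

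Let $\bY$ be weakly better than $\bX$ for the costs $c'$.
For $i\in A$ and $e\in H$,
\[
w_ic_i'(e)\ge(1+\epsilon)\Lambda>\Lambda+2\ge w_ic'_i(X_i).
\]
So $\bY$ gives all of $H$ to retired agents.
By Lemma~\ref{lem:matching} with $T=\emptyset$, their costs are unchanged and they hold no other chores.
Consequently,
\[
\sum_{i\in A}w_ic'_i(Y_i)\ge p(M\setminus H)=\sum_{i\in A}w_ic'_i(X_i),
\]
and the costs of the agents in $A$ are unchanged too.

Finally, let $\Lambda$ decrease to $2/\epsilon$.
There are finitely many pairs $(\bX,H)$, so one of them occurs for values of $\Lambda$ arbitrarily close to $2/\epsilon$.
That pair proves the theorem.
\end{proof}

\section{Exact Pareto Optimality}

The preceding proof changes the costs for one reason.
An agent who holds a chore priced just below $\Lambda$, together with some small chores, might give up her bundle for a chore priced just above $\Lambda$.
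With clustered costs, her small chores are too cheap to pay for a move from one expensive class to the next.
She can still move within a class, and different agents have different classes.
We deal with this through the choice of bids.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1$ and $1\le\rho\le3/2$, and put $\alpha=2+\rho\cdot(2+2/\epsilon)$.
Every $(\epsilon,\rho)$-clustered instance with positive additive costs has a PO allocation $\bX$ in which each agent $i$ either holds at most one chore or satisfies $c_i(X_i)\le\alpha\cdot c_i(X_j)$ for all $j\in N$.
In particular, $\bX$ is $\alpha$-EFX.
\end{theorem}

\subsection{Bidding with Surcharges}

Fix $\delta\in(0,1]$, and let
\[
K=2+\frac2\epsilon\ge4\qquad\text{and}\qquad\Lambda=\rho K+3(m+1).
\]
Let $\ell_i(e)$ be the smallest cost in the class of agent $i$ that contains $e$.
Apply Lemma~\ref{lem:auction} to the bid functions
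\[
b_{ie}(w)=w\cdot c_i(e)+\frac\Lambda\delta\cdot\max\{0,\;w\cdot\ell_i(e)-K\}.
\]
We call the second term the {\em surcharge}.
It is the same for all chores in one class.

For $i\in A$, write $d_i=w_ic_i$ for her scaled cost.
Say that $e$ is {\em charged} for $i$ if $w_i\ell_i(e)>K$.
Then
\begin{equation}\label{eq:charged}
d_i(e)>K\ \text{ if $e$ is charged for $i$},\qquad b_i(e)=d_i(e)\le\rho K\ \text{ otherwise}.
\end{equation}
Take $e_i$ from (A3) and put $L_i=Z_i\setminus\{e_i\}$.
Let $C_i$ be the class of agent $i$ that contains $e_i$, and let $\lambda_i\ge0$ be its surcharge.
Since $b_i(L_i)=p(L_i)\le2<K$, no chore of $L_i$ is charged for $i$.
Therefore
\begin{equation}\label{eq:own}
d_i(L_i)=p(L_i)\le2\qquad\text{and}\qquad d_i(Z_i)=p(Z_i)-\lambda_i.
\end{equation}
Also, $\lambda_i\le p(e_i)\le\Lambda$, which gives
\begin{equation}\label{eq:class}
w_i\ell_i(e_i)\le K+\delta.
\end{equation}

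The next lemma shows that an agent cannot collect a larger surcharge without increasing her cost.

\begin{lemma}\label{lem:afford}
Let $i\in A$ and $g\in C_i$, and let $Y\subseteq M$ satisfy $d_i(Y)\le d_i(g)+2$.
Then at most one chore of $Y$ is charged for $i$, and any such chore lies in $C_i$.
Consequently, $d_i(Y)\ge p(Y)-\lambda_i$.
\end{lemma}

\begin{proof}
Let $f\in Y$ be charged for $i$.
If $f$ is in a class above $C_i$, then
\[
d_i(f)-d_i(g)\ge\frac{\epsilon}{1+\epsilon}\cdot d_i(f)>\frac{\epsilon K}{1+\epsilon}=2,
\]
contrary to the assumption on $Y$.
If $f$ is in a class below $C_i$, then $w_i\ell_i(e_i)\ge(1+\epsilon)d_i(f)>K+2$, contrary to \eqref{eq:class}.
So $f\in C_i$.

If $Y$ contains two charged chores, then $x=w_i\ell_i(e_i)>K\ge4$ and
\[
d_i(Y)\ge2x>\tfrac32x+2\ge d_i(g)+2,
\]
which is again impossible.
It follows that $p(Y)\le b_i(Y)\le d_i(Y)+\lambda_i$.
\end{proof}

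\paragraph{The Allocation.}
One of the $m+1$ disjoint intervals $(\rho K+3j-3,\ \rho K+3j)$, $1\le j\le m+1$, contains no price.
Let $G$ be its right endpoint.
Then $\rho K<G\le\Lambda$, and every price is at most $G-3$ or at least $G$.
Define
\[
S=\{e\in M:p(e)\ge G\}\qquad\text{and}\qquad T=\{i\in A:e_i\in S\}.
\]
By \eqref{eq:charged}, every chore of $S$ is charged for every agent of $A$.
By (A2) and \eqref{eq:own}, we have $S=H\cup\{e_i:i\in T\}$, so $|S|=|T|+|D|$.

Use the classes $C_i$ as the permitted sets for $i\in T$.
An admissible bijection exists, because each $i\in T$ can keep $e_i$.
Choose an admissible $\mu$ that minimizes $\sum_{i\in D}c_i(\mu(i))$ and, subject to this, minimizes $\sum_{i\in T}d_i(\mu(i))$.
The allocation is
\[
X_i=\begin{cases}
\{\mu(i)\}&\text{if }i\in D,\\
\{\mu(i)\}\cup L_i&\text{if }i\in T,\\
Z_i&\text{if }i\in A\setminus T.
\end{cases}
\]
Note that every $i\in A$ holds $L_i$ and one chore of $C_i$.

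\subsection{Fairness and Efficiency}

\begin{lemma}\label{lem:fair}
For all $i\in A$ and $j\ne i$, we have $d_i(X_i)\le\rho(K+\delta)+2$ and $d_i(X_j)\ge1$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:own} and \eqref{eq:class}.
If $X_j$ contains a chore that is charged for $i$, then $d_i(X_j)>K>1$.
This covers all $j\in T\cup D$.
In the remaining case $X_j=Z_j$, and $d_i(X_j)=b_i(Z_j)\ge1$ by (A4).
\end{proof}

\begin{lemma}\label{lem:po}
The allocation $\bX$ is PO.
\end{lemma}

\begin{proof}
Let $\bY$ be weakly better than $\bX$.
Then Lemma~\ref{lem:afford} applies to $Y_i$ for every $i\in A$.
For $i\in A\setminus T$ it gives
\[
p(Y_i)\le d_i(Y_i)+\lambda_i\le d_i(Z_i)+\lambda_i=p(Z_i)\le(G-3)+2<G,
\]
so $Y_i$ contains no chore of $S$.
For $i\in T$, it shows that $Y_i$ contains at most one chore of $S$, and only one from $C_i$.

We can now apply Lemma~\ref{lem:matching}.
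The allocation $\bY$ assigns $S$ according to an admissible bijection $\nu$.
Each retired agent $i$ holds only $\nu(i)$, at the same cost as in $\bX$.
By the second criterion in the choice of $\mu$,
\[
\sum_{i\in T}d_i(\nu(i))\ge\sum_{i\in T}d_i(\mu(i)).
\]
For $i\in T$, the chore $\nu(i)$ is the only charged chore of $Y_i$, so $d_i(Y_i\setminus S)\ge p(Y_i\setminus S)$.
For $i\in A\setminus T$ we have $d_i(Y_i)\ge p(Y_i)-\lambda_i$.
All of $M\setminus S$ is held by agents of $A$, and hence
\begin{align*}
\sum_{i\in A}d_i(Y_i)
&\ge\sum_{i\in T}d_i(\nu(i))+p(M\setminus S)-\sum_{i\in A\setminus T}\lambda_i\\
&\ge\sum_{i\in T}d_i(\mu(i))+p(M\setminus S)-\sum_{i\in A\setminus T}\lambda_i
=\sum_{i\in A}d_i(X_i),
\end{align*}
where the equality follows from \eqref{eq:own}.
No agent is worse off in $\bY$, so every agent of $A$ also has the same cost as in $\bX$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
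Lemmas~\ref{lem:fair} and~\ref{lem:po} prove the statement with $\alpha+\rho\delta$ in place of $\alpha$, for every $\delta\in(0,1]$.
There are finitely many allocations, so one of them works for arbitrarily small $\delta$.
\end{proof}

\begin{corollary}\label{cor:main}
Consider an instance with positive additive costs.
If it has resolution $k$, then it has a PO and $(7.5k+5)$-EFX allocation.
If distinct costs of the same agent differ by a factor of at least $1+\epsilon$, where $0<\epsilon\le1$, then it has a PO and $(4+2/\epsilon)$-EFX allocation.
\end{corollary}

\begin{proof}
The second statement is the case $\rho=1$ of Theorem~\ref{thm:main}.
For the first, let $\epsilon=2/(5k)$, so that $(1+\epsilon)^k<\exp(2/5)<3/2$.
Sort the distinct costs of an agent, and start a new class whenever a value is at least $1+\epsilon$ times the previous one.
A class cannot contain $k+1$ values, since the first $k+1$ would lie within a factor of $3/2$ of each other.
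So all values of a class lie within a factor of $3/2$.
The instance is $(\epsilon,3/2)$-clustered, and $\alpha=2+\frac32(2+5k)=7.5k+5$.
\end{proof}

\section{The Auction with Retiring Agents}\label{sec:auction}

It remains to prove Lemma~\ref{lem:auction}.
Choose $0<z_0<z_1$ such that
\begin{equation}\label{eq:scale}
\sum_{e\in M}b_{ie}(nz_0)<\frac12\ \text{ for all }i,\qquad b_{ie}(z_1)>\Lambda\ \text{ for all }i,e.
\end{equation}
We work with perturbed bids $b_i(e)=b_{ie}(w_i)+\eta_{ie}$, where $0<\eta_{ie}<1/(2m)$, and remove the perturbation at the end.

Suppose that a nonempty set of agents is {\em present}, each with a finite positive weight.
The price $p(e)$ is the lowest bid of a present agent.
A chore is {\em owned} by $i$ if its price is below $\Lambda$ and $i$ is its only lowest bidder.
A chore of price at most $\Lambda$ that is owned by nobody is {\em contested}.
Thus a contested chore has two lowest bidders or has price exactly $\Lambda$.
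The following claim is a dimension count, which we give in the Appendix.

\begin{claim}\label{claim:generic}
For almost every $\eta$, the following holds for every set of present agents and all their weights: the contested chores can be matched to distinct agents, each chore to one of its lowest bidders.
\end{claim}

Fix such an $\eta$.

\subsection{The Fixed Point}

A {\em state} is a triple $(y,z,\sigma)$, where $y$ is a probability vector on $N$, $z\in[z_0,z_1]$ and $\sigma\in[0,n-1]$.
Agent $i$ is present if $y_i>0$, and then her weight is $w_i=z/y_i$.
An absent agent bids $+\infty$.
Bids are continuous functions of the state with values in $(0,+\infty]$.
Some agent has $y_i\ge1/n$, so prices are finite and continuous.

The variable $\sigma$ is the fractional number of retired agents.
It determines the {\em target}
\[
t_i(\sigma)=\min\{1,\ 3-4(\sigma-n+i)\}
\]
of agent $i$.
The target equals $1$ for $\sigma\le n-i+\frac12$ and is negative for $\sigma>n-i+\frac34$.
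Thus agents retire in the order $n,n-1,\ldots,2$, and $t_1=1$ always.

A {\em configuration} at a state is a partition $(H,Z_1,\ldots,Z_n)$ of $M$ such that
\begin{itemize}
\item $\sigma-\frac12\le|H|\le\sigma+\frac12$;
\item no chore outside $H$ has a higher price than a chore in $H$; and
\item agent $i$ is a lowest bidder for every chore of $Z_i$.
\end{itemize}
A state has {\em label} $i\in N$ if some configuration satisfies $p(Z_i)\le t_i(\sigma)$.
It has label $0$ if some configuration satisfies $p(Z_j)\ge t_j(\sigma)$ for all $j\in N$.
Every state has a configuration, and hence a label.
There are finitely many partitions and all the conditions above are closed, so the states with a given label form a closed set.

Let $h^-$ be the number of chores of price greater than $\Lambda$, and $h^+$ the number of price at least $\Lambda$.

\begin{lemma}\label{lem:fixed}
There is a state with $h^-\le\sigma\le h^+$ that has label $0$ and has label $i$ for every present agent $i$.
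\end{lemma}

\begin{proof}
Adjoin to the state a probability vector $\pi=(\pi_0,\ldots,\pi_n)$.
Map $(y,z,\sigma,\pi)$ to the set of all $(y',z',\sigma',\pi')$ such that
\begin{gather*}
y'_i=\pi_0y_i+\pi_i\quad(i\in N),\qquad z'=\pi_0z_0+(1-\pi_0)z_1,\\
\min\{h^-,n-1\}\le\sigma'\le\min\{h^+,n-1\},
\end{gather*}
and $\pi'$ is a probability vector supported on the labels of $(y,z,\sigma)$.
The domain is compact and convex, and the values are nonempty convex subsets of it.
The graph is closed, because the label sets are closed, $h^-$ is lower semicontinuous and $h^+$ is upper semicontinuous.
By Kakutani's theorem \cite{Kakutani}, there is a fixed point $(y,z,\sigma,\pi)$.

Suppose that $\pi_0=1$.
Then $z=z_0$, so some agent has weight at most $nz_0$, and $p(M)<1$ by \eqref{eq:scale}.
Since $t_1=1$, the state cannot have label $0$, a contradiction.
Hence $\pi_0<1$.
The equations $(1-\pi_0)y_i=\pi_i$ now show that the state has label $i$ for every present $i$.
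In particular, every agent with a negative target is absent.

Suppose next that $h^-\ge n$.
Then $\sigma=n-1$, so only agent $1$ is present.
In every configuration $|H|=n-1$, and agent $1$ holds a chore of price greater than $\Lambda\ge1$.
So the state does not have label $1$, a contradiction.
Hence $h^-\le n-1$, which gives $h^-\le\sigma\le h^+$.

Finally, $\pi_0=0$ would give $z=z_1$, and then $h^-=m\ge n$ by \eqref{eq:scale}.
So $\pi_0>0$, and the state has label $0$.
\end{proof}

\subsection{Rounding}

Fix a state given by Lemma~\ref{lem:fixed}.
Since $h^-$ and $h^+$ are integers, every configuration has $h^-\le|H|\le h^+$, and therefore satisfies (A2).
It follows that the set $O_i$ of chores owned by a present agent $i$ is contained in $Z_i$ in every configuration.
The state has label $i$, so
\begin{equation}\label{eq:owned}
p(O_i)\le t_i(\sigma)\le1.
\end{equation}

\paragraph{Balancing.}
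Fix a matching of the contested chores as in Claim~\ref{claim:generic}.
Consider any bundles $Z_i$ in which each chore has price at most $\Lambda$ and is held by a lowest bidder.
Call $i$ {\em overloaded} if $Z_i\ne\emptyset$ and $p(Z_i\setminus\{e\})>1$ for all $e\in Z_i$.
By \eqref{eq:owned}, an overloaded agent holds at least two contested chores.
One of them is matched to another agent, and we move it to that agent.

We repeat this step until nobody is overloaded.
The process ends because each chore moves at most once.
All chores stay with lowest bidders.
Moreover, an agent who gives away a chore keeps a bundle of price greater than $1$.
Thus
\begin{equation}\label{eq:balance}
\text{each final bundle contains the agent's initial bundle or has price greater than $1$.}
\end{equation}

\paragraph{The Last Bidder.}
Start from a configuration that witnesses label $0$, and balance it.
Let $a$ be the largest index with $t_a(\sigma)\ge0$, so that
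\[
n-a-\tfrac14<\sigma\le n-a+\tfrac34.
\]
All agents after $a$ are absent.
All agents before $a$ have target $1$.
By \eqref{eq:balance} their bundles have price at least $1$, and in particular they are present.
The size of $H$ is $n-a$ or $n-a+1$.

If $|H|=n-a$, then $\sigma\le n-a+\frac12$, so agent $a$ has target $1$ as well.
All of $Z_1,\ldots,Z_a$ have price at least $1$, and nobody is overloaded.
Bids are never below prices, so (A1)--(A4) hold with $A=\{1,\ldots,a\}$.

Now let $|H|=n-a+1$.
Then $a\ge2$, because $\sigma\le n-1$.
Also $h^-\le\sigma<|H|$, so $H$ contains a chore $f$ of price exactly $\Lambda$.
There are two cases.

\begin{itemize}
\item {\em Every $i<a$ has $b_i(Z_a)\ge1$.}
Then $Z_a$ is nonempty, and agent $a$ stays.
Move $f$ from $H$ to one of its lowest bidders, and balance again.
Now $|H|=n-a$.
By \eqref{eq:balance}, we still have $p(Z_j)\ge1$ for $j<a$ and $b_i(Z_a)\ge1$ for $i<a$.
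So (A1)--(A4) hold with $A=\{1,\ldots,a\}$.

\item {\em Some $i<a$ has $b_i(Z_a)<1$.}
Then agent $a$ retires.
Let $A=\{1,\ldots,a-1\}$, so that $|H|=n-|A|$.
Recompute the prices using only the bids of $A$, and give each chore of $Z_a$ to a lowest bidder in $A$.
The new prices of these chores sum to less than $1\le\Lambda$.
Prices in $H$ do not decrease, and all other prices are unchanged.
This gives (A1) and (A2).
Each remaining bundle had price at least $1$, was not overloaded, and gains chores of total price less than $1$.
This gives (A3) and (A4).
\end{itemize}

\paragraph{Removing the Perturbation.}
In each case, every agent of $A$ holds a chore on which she bids at most $\Lambda$.
By \eqref{eq:scale}, her weight lies in $[z_0,z_1]$.
Take a sequence of perturbations $\eta\to0$ that satisfy Claim~\ref{claim:generic}.
Along a subsequence, the set $A$, the partition and the chores $e_i$ are constant, and the weights converge to positive limits.
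Conditions (A1)--(A4) are preserved in the limit.
This proves Lemma~\ref{lem:auction}. \qed

\section{Conclusion}

For symmetric agents with positive additive costs, we showed that exact Pareto optimality is compatible with an approximation of EFX that depends only on the precision of the costs.
For arbitrary precision, $O(1/\epsilon)$-EFX is compatible with Pareto optimality for costs that differ from the true ones by a factor of at most $1+\epsilon$.

We do not know whether the dependence on the resolution is necessary.
When an agent's costs have no gaps, her small chores can pay for a slightly more costly large chore, and Lemma~\ref{lem:afford} fails.
Our proofs rely on a fixed-point theorem and do not give polynomial-time algorithms.
Finally, we have not treated the asymmetric agents of \cite{LLW}.
In that setting a chore may be too costly for an agent with a small share and routine for an agent with a large one, which a single reserve price does not capture.

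\appendix

\section{Missing Proofs}

\subsection{Proof of Claim~\ref{claim:generic}}

\begin{proof}
Treat the reserve price as a bidder $0$, with $b_{0e}\equiv\Lambda$ and $\eta_{0e}=0$.
Suppose that the matching does not exist for some set of present agents and some weights.
By Hall's theorem, there is a set $Q$ of contested chores whose lowest bidders in $N$ form a set $P$ with $|P|<|Q|$.
For each $e\in Q$, choose a lowest bidder $i(e)\in P$ and a different bidder $j(e)\in P\cup\{0\}$ with the same bid.
Then
\[
\eta_{i(e),e}-\eta_{j(e),e}=b_{j(e),e}(w_{j(e)})-b_{i(e),e}(w_{i(e)})\qquad\text{for all }e\in Q.
\]
Fix $Q$, $P$ and the maps $i(\cdot)$ and $j(\cdot)$.
The bid functions have finitely many linear pieces.
As the weights vary, the vector of right-hand sides therefore stays in a finite union of affine subspaces of $\mathbb{R}^Q$ of dimension at most $|P|<|Q|$.
The vector of left-hand sides is a linear function of $\eta$, and it is onto $\mathbb{R}^Q$ because different chores involve different coordinates.
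So $\eta$ lies in a finite union of proper affine subspaces.
There are finitely many choices of $Q$, $P$, $i(\cdot)$ and $j(\cdot)$, and hence the exceptional $\eta$ form a set of measure zero.
\end{proof}

\end{document}
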